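\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\csig}{c_{\mathrm{sig}}}
\newcommand{\cond}{c'_{\mathrm{sig}}}
\newcommand{\bpre}{\widehat\beta^{\mathrm{pre}}}
\newcommand{\bstl}{\widehat\beta^{STL}}
\newcommand{\lr}{\lambda_{\alpha_r}}
\newcommand{\lrem}{\lambda_{\alpha_{\mathrm{rem}}}}
\newcommand{\ld}{\lambda_\delta}

\title{\textbf{A Short Proof of the Convergence Rate of\\ Structure-based Transfer Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-based transfer learning uses externally proposed sets of predictors to improve a
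sparse linear regression. Ho, Guo and Xu (2026) introduced a three-stage estimator for this
problem and established its convergence rate. In this paper, we give a short proof of their
theorem at full strength. The proof rests on one observation: by the Cauchy--Schwarz
inequality, the assumptions force the number of distinct supports to be bounded. The first two
stages then become approximate projections within one fixed low-dimensional space, and a
single elementary lemma controls both. The third stage follows from the basic inequality of
the Lasso. The argument cites only two textbook concentration inequalities. It also gives a
sharper rate and does not need the assumption on the aggregation weights.
\end{abstract}

\noindent\textit{Keywords:} structure-based transfer learning, sparse regression, model
aggregation, orthogonal projection, Lasso

\section{Introduction}\label{sec:intro}

Transfer learning borrows information from related studies when the study of interest is
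small. Sometimes all that can be borrowed is a list of predictors believed to matter, supplied
by an expert, a publication or a large language model. For this situation, \citet{ho2026}
proposed the structure-based transfer learning (STL) estimator. It fits least squares on each
of $K$ proposed supports, combines the fits by a penalized regression, and corrects the result
with a Lasso. Their main result, Theorem~1 of that paper, bounds the squared error by the sum
of a projection term, an aggregation term and a bias term.

Two difficulties appear to face a proof. The first is that the errors of $K$ misspecified
regressions accumulate in the aggregate. \citet{ho2026} control this through an assumption on
the population weights. The second is that the aggregation is a $K$-dimensional
$\ell_1$-penalized regression whose covariates are estimated and may be collinear, and whose
penalty is built from their singular vectors. They treat it as a problem of selecting among
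the $K$ sources, at a cost proportional to the number of nonzero weights.

In this paper, we show that both difficulties can be avoided. Every population fit is an
orthogonal projection of the same vector, the true coefficient. If these projections are well
conditioned and one of them is close to that vector, there can be only boundedly many of them
(Proposition~\ref{prop:rank}). Hence all the supports together contain $O(s_0)$ coordinates,
where $s_0$ is the target sparsity, and the empirical and population inner products agree
uniformly on those coordinates. We can then compare subspaces instead of weights. The proof
needs no sparsity argument for the aggregation, no error bound for the weights, no perturbation
bound for singular vectors, and no conditioning on one fold to analyze the other.

The argument draws on three lines of work. First, the aggregation is a form of stacking
\citep{wolpert1992,breiman1996}, and comparing an aggregate with the best element of a linear
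span is the usual viewpoint of linear aggregation \citep{nemirovski2000,bunea2007}. Here the
estimated span must also be compared with the population span, for which we use a classical
identity for two projections \citep[see][]{stewart1990}. Second, a Lasso correction of a
preliminary estimate is studied by \citet{takada2020}, \citet{bastani2021} and \citet{li2022}.
We analyze it through the standard basic inequality with an arbitrary comparison vector
\citep{bickel2009}. Third, our lower bound on the design is of a known type
\citep{raskutti2010,rudelson2013}. We include its proof, which combines the union bound of
\citet{baraniuk2008} with the block decomposition of \citet{candes2006}.

Our contribution is the bound on the number of distinct supports, together with the short
proof and sharper rate that follow from it. The only earlier proof we know of is in the
supplement to \citet{ho2026}. That supplement was not available to us, so our comparisons refer
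to the account of the analysis in their main text.

Sections~\ref{sec:setup} and~\ref{sec:method} recall the model and the estimator.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their
scope. Complete proofs are in the Supplementary Material at the end of this paper.

\section{Problem Setup}\label{sec:setup}

We use the setting of \citet{ho2026}, dropping the labels that mark the target study. The data
are $X\in\mathbb R^{n\times p}$ and
\[
Y=X\beta+\varepsilon,
\]
where $\beta$ has support $S_0$ of size $s_0$. We are also given nonrandom sets
$S_1,\dots,S_K\subseteq[p]$, which may repeat. As in that paper, $\max_k|S_k|=O(s_0)$ is a
standing assumption. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere.

Let $\Sigma$ be the covariance matrix of a row of $X$, and put
\[
\langle u,v\rangle=u^\top\Sigma v,\qquad \|v\|^2=\langle v,v\rangle .
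\]
Projections, adjoints and operator norms on $\mathbb R^p$ always refer to this inner product.
Let $b_k$ be the projection of $\beta$ onto the vectors supported on $S_k$; it is denoted by
$\beta^*_{S_k}$ in \citet{ho2026}. Set $B^*=[b_1,\dots,b_K]$ and $r=\operatorname{rank}B^*$.
Among the minimizers of $\|\beta-B^*\alpha\|$, let $\alpha^*$ have the least Euclidean norm,
and define
\[
s_r=\|\alpha^*\|_0,\qquad \delta^*=\beta-B^*\alpha^*,\qquad \Delta=\|\delta^*\|_2 .
\]

\section{Methodology}\label{sec:method}

The STL estimator is Algorithm~1 of \citet{ho2026}. Divide $[n]$, independently of the data,
into folds $I_1,I_2$ of approximately equal size, and let $I_{-\ell}$ be the fold other than
$I_\ell$. The first two stages are run for each $\ell=1,2$. Any minimizer may be used when
there is more than one.

\medskip\noindent\textbf{Stage 1.} For each $k$, let $\widehat b_k$ minimize
$\|Y_{I_{-\ell}}-X_{I_{-\ell}}b\|_2$ over vectors $b$ supported on $S_k$. Set
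$\widehat Z=X_{I_\ell}[\widehat b_1,\dots,\widehat b_K]$.

\medskip\noindent\textbf{Stage 2.} Let $P$ be the Euclidean projector in $\mathbb R^K$ onto the
span of the right singular vectors of $\widehat Z$ whose singular values exceed
$t_{\mathrm{cut}}\sqrt{|I_\ell|}$. Let $\widehat\alpha$ minimize
\[
\frac1{2|I_\ell|}\|Y_{I_\ell}-\widehat Z\alpha\|_2^2
+\lr\|P\alpha\|_1+\lrem\|(\Id-P)\alpha\|_1,
\]
and set $\widetilde\beta^{(\ell)}=\sum_{k=1}^K\widehat\alpha_k\widehat b_k$.

\medskip\noindent\textbf{Stage 3.} With
$\bpre=(\widetilde\beta^{(1)}+\widetilde\beta^{(2)})/2$, let $\widehat\delta$ minimize
\[
\frac1{2n}\|Y-X(\bpre+\delta)\|_2^2+\ld\|\delta\|_1 .
\]
The estimator is $\bstl=\bpre+\widehat\delta$.

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:assumptions} lists the assumptions and shows what they imply about $r$.
Section~\ref{sec:rate} gives the original rate and a sharper form of it, and
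Section~\ref{sec:implications} compares the two.

\subsection{Assumptions}\label{sec:assumptions}

The following three assumptions are those of \citet{ho2026}. As there, every constant in them,
including $\sigma$, stays fixed as $n\to\infty$.

\begin{assumption}[Sub-Gaussian design and noise]\label{ass:subg}
The rows $X_i$ are i.i.d.\ with mean zero, the eigenvalues of $\Sigma$ lie in
$[\kappa_-,\kappa_+]\subset(0,\infty)$, and $\|v^\top X_i\|_{\psi_2}\le L\|v\|$ for every $v$.
The errors are i.i.d.\ and independent of $X$, with mean zero, variance $\sigma^2>0$ and
$\|\varepsilon_i\|_{\psi_2}\le L'$.
\end{assumption}

\begin{assumption}[Distinguishable source directions]\label{ass:sep}
Let $B$ consist of one column of $B^*$ for each distinct support, and let
$\tau=\min_{\|a\|_2=1}\|Ba\|$. Then $\tau\ge\csig>0$ and
$\max_{\|a\|_2=1}\|Ba\|\le\cond\tau$.
\end{assumption}

\begin{assumption}[Bounded omitted signal and aggregation weights]\label{ass:stab}
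For a constant $M$,
\[
\text{(i)}\ \min_k\|\beta-b_k\|\le M;\qquad
\text{(ii)}\ \|\alpha^*\|_1^2\max_k\|\beta-b_k\|^2\le MK/r .
\]
\end{assumption}

Assumption~\ref{ass:subg} makes $\|\cdot\|$ and $\|\cdot\|_2$ equivalent. Under
Assumption~\ref{ass:sep}, $B$ has full column rank, so $r$ counts the distinct supports. No
assumption bounds $r$ explicitly, but two of them do so jointly.

\begin{proposition}[Boundedly many distinct supports]\label{prop:rank}
Under Assumptions~\ref{ass:sep} and~\ref{ass:stab}\,(i),
\[
r\le(\cond)^2\bigl\{(\cond)^2+M^2/\csig^2\bigr\}.
\]
\end{proposition}

Equality holds when $\Sigma$ is the identity, $S_k=\{k\}$ for $k\le r=K$, and $\beta$ is the
indicator vector of $[r]$; there $\csig=\cond=1$ and $M^2=r-1$. The proposition bounds neither
$K$ nor the signal strength $\tau$, and both may diverge in what follows.

\subsection{Convergence rate}\label{sec:rate}

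For sufficiently large fixed $A_r$ and $A_\delta$, the tuning of \citet{ho2026} is
\begin{gather}
\lr=A_r\sigma\max\Bigl\{\sigma,\max_k\|b_k\|\Bigr\}\sqrt{\frac{\log(2K)}n},
\label{eq:tune1}\\
\lrem>0,\qquad \ld=A_\delta\sigma\sqrt{\frac{\log(2p)}n},\qquad
0<t_{\mathrm{cut}}<\frac{\csig}4 .\label{eq:tune2}
\end{gather}

\begin{theorem}[Ho, Guo and Xu, 2026, Theorem 1]\label{thm:main}
Suppose that Assumptions~\ref{ass:subg}--\ref{ass:stab}, \eqref{eq:tune1} and \eqref{eq:tune2}
hold. If $p\to\infty$, $\sum_{k=1}^K|S_k|+K=o(n)$, and $n\ge Cs_0\log(2p)$ with $C$ a large
enough constant, then
\[
\|\bstl-\beta\|_2^2=O_{\mathbb P}\left\{
\frac{\sigma^2Ks_0}{nr}+\frac{\sigma^2s_r\log(2K)}n
+\left(\frac{\sigma^2\|\delta^*\|_0\log(2p)}n\wedge\Delta^2\right)\right\}.
\]
\end{theorem}

We obtain Theorem~\ref{thm:main} from the following statement, which is what the proof gives
directly.

\begin{theorem}[Sharper form]\label{thm:sharp}
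Suppose that Assumptions~\ref{ass:subg}, \ref{ass:sep} and~\ref{ass:stab}\,(i) and the tuning
\eqref{eq:tune2} hold, and that $0\le\lr=O(\tau)$. If $p\to\infty$, $s_0=o(n)$ and
$n\ge C\log(2p)$, then
\[
\|\bstl-\beta\|_2^2=O_{\mathbb P}\left\{
\frac{s_0}n+\frac{\lr^2}{\tau^2}
+\left(\frac{\|\delta^*\|_0\log(2p)}n\wedge\Delta^2\right)\right\}.
\]
The required sizes of $C$ and $A_\delta$ depend only on $L$ and $\kappa_+$.
\end{theorem}

\subsection{Implications}\label{sec:implications}

Theorem~\ref{thm:sharp} has two implications beyond Theorem~\ref{thm:main}. First, under
\eqref{eq:tune1} its first two terms are $O[\{s_0+\log(2K)\}/n]$. The factors $K/r$ and $s_r$
can therefore be deleted, along with Assumption~\ref{ass:stab}\,(ii) and the condition on
$\sum_k|S_k|$. \citet{ho2026} report that their Proposition~S2 removes $K/r$ under further
conditions; none are needed. Second, the penalty \eqref{eq:tune1} involves the unknown vectors
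$b_k$. Any $\lr=O(n^{-1/2})$, including zero, may be used instead, and the aggregation term is
then absorbed by $s_0/n$.

\section{Discussion}\label{sec:discussion}

Under the assumptions of \citet{ho2026}, the aggregation in STL is a regression of bounded
dimension, and only the final correction is a high-dimensional problem. This explains why a
short proof exists. It also delimits the theorem, since $K$ can diverge only through repeated
supports. Covering a growing number of distinct supports would require weakening
Assumption~\ref{ass:sep} or Assumption~\ref{ass:stab}\,(i), and sparsity of the weights may
matter in that regime. We have not revisited the separate minimax lower bound of
\citet{ho2026}. It assumes distinct supports, so that $K=r=O(1)$, and in that case the rates in
Theorems~\ref{thm:main} and~\ref{thm:sharp} agree under \eqref{eq:tune1}.

\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}
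\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Relabel the supports so that $S_1,\dots,S_r$ are distinct, $B=[b_1,\dots,b_r]$ and
$\|\beta-b_1\|\le M$. Assumption~\ref{ass:sep} gives $\tau\le\|b_k\|\le\cond\tau$ for all $k$.
Since $b_k$ is a projection of $\beta$, we have $\langle\beta,b_k\rangle=\|b_k\|^2>0$. In
particular, $\beta$ and its projection $B^*\alpha^*$ are nonzero, so $s_0\ge1$ and $s_r\ge1$.

\section{Proof of Proposition~\ref{prop:rank}}

Let $\mathbf 1\in\mathbb R^r$ be the vector of ones. By the Cauchy--Schwarz inequality,
\[
r\tau^2\le\sum_{k=1}^r\|b_k\|^2=\langle\beta,B\mathbf 1\rangle\le\|\beta\|\,\cond\tau\sqrt r .
\]
Thus $r\le(\cond)^2\|\beta\|^2/\tau^2$. It remains to insert
\begin{equation}\label{eq:beta}
\|\beta\|^2=\|b_1\|^2+\|\beta-b_1\|^2\le\bigl\{(\cond)^2+M^2/\csig^2\bigr\}\tau^2 .
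\end{equation}
This proves the proposition.\qed

\section{Two lemmas}

Assume the hypotheses of Theorem~\ref{thm:sharp} and fix $\gamma\in(0,1)$. We write
$x\lesssim y$ if $x$ is at most $y$ times a nonrandom constant depending only on $\gamma$ and
the constants in the hypotheses. The sample size is always taken sufficiently large. Put
\[
T=S_0\cup S_1\cup\dots\cup S_r,\qquad
\mathcal V=\{v\in\mathbb R^p:v_{T^c}=0\},\qquad \eta=\sqrt{s_0/n}=o(1).
\]
By Proposition~\ref{prop:rank}, $r\lesssim1$ and $|T|\lesssim s_0$. For $I\subseteq[n]$, let
$\langle u,v\rangle_I=(X_Iu)^\top X_Iv/|I|$, with seminorm $\|\cdot\|_I$. We abbreviate
$\|\cdot\|_{[n]}$ to $\|\cdot\|_n$.

We use two results from \citet{vershynin2018}, in which $c_1,c_2>0$ are absolute constants.
The first is Hoeffding's inequality (Theorem~2.6.3): for independent centered $\xi_i$ with
$\|\xi_i\|_{\psi_2}\le R$,
\[
\mathbb P\Bigl(\Bigl|\sum_ia_i\xi_i\Bigr|\ge x\Bigr)\le2\exp\{-c_1x^2/(R^2\|a\|_2^2)\}.
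\]
The second is Theorem~4.6.1: if an $N\times q$ matrix has independent, centered, isotropic rows
of sub-Gaussian norm at most $L$, then with probability at least $1-2e^{-t^2}$ all its $q$
singular values are within $c_2L^2(\sqrt q+t)$ of $\sqrt N$. Apply this to the submatrix of $X$
with rows $I$ and columns $J$, multiplied by $\Sigma_{JJ}^{-1/2}$. With $c_0=c_2L^2$, it shows
that for fixed $I$ and $J$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:sv}
\bigl|\|v\|_I-\|v\|\bigr|\le c_0\frac{\sqrt{|J|}+t}{\sqrt{|I|}}\,\|v\|
\qquad\text{for all $v$ supported on $J$.}
\end{equation}

The first lemma collects standard consequences and contains all the probability in the proof.

\begin{lemma}\label{lem:event}
With probability at least $1-\gamma$, the following statements hold together.
\begin{enumerate}[(a)]
\item For $I\in\{I_1,I_2,[n]\}$ and all $u,v\in\mathcal V$,
\[
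|\langle u,v\rangle_I-\langle u,v\rangle|\lesssim\eta\|u\|\|v\|,\qquad
|(X_Iu)^\top\varepsilon_I|/|I|\lesssim\eta\|u\| .
\]
\item $\|X^\top\varepsilon/n\|_\infty\le\ld/2$.
\item $\|v\|\lesssim\|v\|_n+\ld\|v_{T^c}\|_1$ for all $v\in\mathbb R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $J=T$ and a large constant $t$ in \eqref{eq:sv} gives
$|\|v\|_I^2-\|v\|^2|\lesssim\eta\|v\|^2$ on $\mathcal V$, and polarization yields the first
bound. The second follows from Markov's inequality, because
$\mathbb E\|(X_I^\top\varepsilon_I)_T\|_2^2\le\sigma^2\kappa_+|T||I|$. Choose the constants so
that (a) fails with probability at most $\gamma/2$. We show that (b) and (c) fail with
probability $o(1)$.

(b) By Chebyshev's inequality, $\|\varepsilon\|_2^2\le2n\sigma^2$ with probability $1-o(1)$.
Given such an $\varepsilon$, Hoeffding's inequality for each column of $X$ bounds the failure
probability by $2p\,(2p)^{-c_1A_\delta^2/(8L^2\kappa_+)}$. This is $o(1)$ for large $A_\delta$.

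(c) Let $t=\sqrt n/(4c_0)$ and $m=\lfloor t^2/\{2\log(2p)\}\rfloor$. For $C\ge32c_0^2$ we have
$m\ge1$ and $m^{-1/2}\lesssim\ld$. Also $|T|+m=o(n)$, since $p\to\infty$. At most
$(2p)^m\le e^{t^2/2}$ sets $J$ arise by adding at most $m$ indices to $T$. By \eqref{eq:sv},
with probability at least $1-2e^{-t^2/2}$, every $u$ supported on such a set satisfies
$\frac12\|u\|\le\|u\|_n\le\frac32\|u\|$. Given $v$, order $T^c$ by decreasing $|v_j|$ and cut it
into blocks $J_0,J_1,\dots$ of size $m$, the last possibly smaller. Then
$\|v_{J_i}\|_2\le\|v_{J_{i-1}}\|_1/\sqrt m$, so
$D:=\sum_{i\ge1}\|v_{J_i}\|\lesssim\ld\|v_{T^c}\|_1$. Finally,
\[
\|v\|\le2\|v_{T\cup J_0}\|_n+D\le2\|v\|_n+4D.\qedhere
\]
\end{proof}

From here on we work on the event of Lemma~\ref{lem:event}, and the argument is deterministic.
The second lemma says that an approximate solution of the normal equations is an approximate
projection. Because (a) is uniform over $\mathcal V$, the subspace may depend on the data.

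\begin{lemma}\label{lem:proj}
Let $I\in\{I_1,I_2\}$, and let $\Pi_F$ be the projection onto a subspace
$F\subseteq\mathcal V$. If $b\in F$ and $\mu\ge0$ satisfy
$|(X_Iu)^\top(Y_I-X_Ib)|/|I|\le\mu\|u\|$ for all $u\in F$, then
\[
\|b-\Pi_F\beta\|\lesssim\mu+\eta\,(1+\|\beta-\Pi_F\beta\|).
\]
\end{lemma}

\begin{proof}
Take $u=\Pi_F\beta-b$. Since $Y_I-X_Ib=X_I(\beta-b)+\varepsilon_I$ and $\beta-b\in\mathcal V$,
Lemma~\ref{lem:event}(a) gives
\[
\|u\|^2=\langle u,\beta-b\rangle\lesssim\|u\|\,(\mu+\eta+\eta\|\beta-b\|).
\]
Now use $\|\beta-b\|\le\|\beta-\Pi_F\beta\|+\|u\|$ and $\eta=o(1)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix a fold $\ell$ and write $\widehat B=[\widehat b_1,\dots,\widehat b_r]$. Let $\Pi$ and
$\widehat\Pi$ be the projections onto the column spaces of $B$ and $\widehat B$. Both spaces lie
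in $\mathcal V$. Note that $\delta^*=\beta-\Pi\beta$ and $\|\delta^*\|\le\|\beta-b_1\|\le M$.

\medskip\noindent\textit{Stage 1: $\widehat\Pi\beta$ is close to $\Pi\beta$.}
By Lemma~\ref{lem:event}(a), the least-squares fits are unique, so equal supports have equal
fits. Apply Lemma~\ref{lem:proj} to the vectors supported on $S_k$, with $\mu=0$. It gives
$\|\widehat b_k-b_k\|\lesssim\eta(1+\|\beta-b_k\|)$. This is $\lesssim\eta$ for $k=1$. It is
$\lesssim\eta\tau$ for every $k$, by $\|\beta-b_k\|\le\|\beta\|$ and \eqref{eq:beta}. As
$r\lesssim1$, it follows that
\begin{equation}\label{eq:close}
\|(\widehat B-B)a\|\lesssim\eta\tau\|a\|_2\le\eta\|Ba\|\qquad(a\in\mathbb R^r).
\end{equation}
Together with Lemma~\ref{lem:event}(a), this implies
\begin{equation}\label{eq:lower}
\min\{\|\widehat Ba\|,\|\widehat Ba\|_{I_\ell}\}\ge\|Ba\|/2\ge\tau\|a\|_2/2 .
\end{equation}
By \eqref{eq:close} and \eqref{eq:lower}, a unit vector in either column space is at distance
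$\lesssim\eta$ from the other space. That is, $(\Id-\widehat\Pi)\Pi$ and $(\Id-\Pi)\widehat\Pi$
have operator norms $\lesssim\eta$. Taking the adjoint of the latter, we get the same bound for
$\widehat\Pi-\Pi=\widehat\Pi(\Id-\Pi)-(\Id-\widehat\Pi)\Pi$. Since $\Pi b_1=b_1$,
\begin{equation}\label{eq:stage1}
\|\widehat\Pi\beta-\Pi\beta\|
\le\|(\widehat\Pi-\Pi)(\beta-b_1)\|+\|\widehat\Pi b_1-b_1\|
\lesssim\eta M+\|\widehat b_1-b_1\|\lesssim\eta .
\end{equation}

\medskip\noindent\textit{Stage 2: the aggregate is close to $\widehat\Pi\beta$.}
The matrix $\widehat Z$ is $X_{I_\ell}\widehat B$ with some columns repeated. Adding columns
cannot decrease a singular value, so by \eqref{eq:lower} it has exactly $r$ nonzero singular
values, each at least $\sqrt{|I_\ell|}\,\tau/2$. Since $\tau/2>t_{\mathrm{cut}}$, the range of $P$
is the row space of $\widehat Z$. This space consists of the $w\in\mathbb R^K$ with $w_j=w_k$
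whenever $S_j=S_k$.

Given $u=\widehat Ba$, form such a $w$ by dividing each $a_k$ equally among the copies of
$S_k$. Then
\[
\widehat Zw=X_{I_\ell}u,\qquad Pw=w,\qquad \|w\|_1=\|a\|_1\le2\sqrt r\,\|u\|/\tau,
\]
where the last step uses \eqref{eq:lower}. Moving from $\widehat\alpha$ to $\widehat\alpha+xw$
changes the first penalty by at most $|x|\lr\|w\|_1$ and leaves the second unchanged. Since
$\widehat\alpha$ is a minimizer, letting $x\to0$ from both sides gives
\[
\bigl|(X_{I_\ell}u)^\top(Y_{I_\ell}-X_{I_\ell}\widetilde\beta^{(\ell)})\bigr|/|I_\ell|
\le\lr\|w\|_1\lesssim(\lr/\tau)\|u\| .
\]
Moreover, $\|\beta-\widehat\Pi\beta\|\le\|\beta-\widehat b_1\|\lesssim1$. Applied to the column
space of $\widehat B$, Lemma~\ref{lem:proj} therefore yields
$\|\widetilde\beta^{(\ell)}-\widehat\Pi\beta\|\lesssim\zeta$, where
$\zeta=\eta+\lr/\tau\lesssim1$. Adding \eqref{eq:stage1} and averaging over the two folds, we
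obtain
\begin{equation}\label{eq:stage2}
\|\bpre-\Pi\beta\|\lesssim\zeta .
\end{equation}

\medskip\noindent\textit{Stage 3: the correction competes with both $0$ and $\delta^*$.}
Put $h=\bstl-\beta$. For $d\in\{0,\delta^*\}$, let $J\subseteq T$ be the support of $d$, and let
$e_d=\bpre+d-\beta\in\mathcal V$. Then $h-e_d=\widehat\delta-d$, and \eqref{eq:stage2} gives
\begin{equation}\label{eq:e}
\|e_{\delta^*}\|\lesssim\zeta,\qquad \|e_0\|\lesssim\zeta+\Delta\lesssim1 .
\end{equation}
Comparing the Lasso objective at $\widehat\delta$ and at $d$, and using
Lemma~\ref{lem:event}(b), we have
\[
\|h\|_n^2+2\ld\|\widehat\delta\|_1\le\|e_d\|_n^2+2\ld\|d\|_1+\ld\|\widehat\delta-d\|_1 .
\]
Splitting the $\ell_1$ norms over $J$ and $J^c$ turns this into
\[
\|h\|_n^2+\ld\|\widehat\delta_{J^c}\|_1\le\|e_d\|_n^2+3\ld\|(h-e_d)_J\|_1 .
\]
Here $\|h_{T^c}\|_1=\|\widehat\delta_{T^c}\|_1\le\|\widehat\delta_{J^c}\|_1$, and
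$\|e_d\|_n\lesssim\|e_d\|$ by Lemma~\ref{lem:event}(a). Hence
\begin{equation}\label{eq:Q}
Q:=\|h\|_n^2+\ld\|h_{T^c}\|_1
\lesssim\|e_d\|^2+\ld\sqrt{\|d\|_0}\,(\|h\|+\|e_d\|).
\end{equation}
The choice $d=0$ shows that $Q\lesssim1$. By Lemma~\ref{lem:event}(c), it follows that
$\|h\|^2\lesssim Q+Q^2\lesssim Q$. Solving the resulting quadratic inequality for $\|h\|$ in
\eqref{eq:Q} gives
\[
\|h\|^2\lesssim\|e_d\|^2+\ld^2\|d\|_0\qquad\text{for both choices of $d$.}
\]
By \eqref{eq:e}, $\|h\|_2^2\lesssim\zeta^2+(\ld^2\|\delta^*\|_0\wedge\Delta^2)$. This holds with
probability at least $1-\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s_0\ge1$ and $p\to\infty$, the condition $n\ge Cs_0\log(2p)$ gives both
$n\ge C\log(2p)$ and $s_0=o(n)$. Assumption~\ref{ass:sep} gives
$\max\{\sigma,\max_k\|b_k\|\}=O(\tau)$. By \eqref{eq:tune1} and $K=o(n)$, we then have
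$\lr^2/\tau^2=O\{\log(2K)/n\}=o(1)$. So Theorem~\ref{thm:sharp} applies. Its bound is at most a
constant times the claimed one, because $K\ge r$, $s_r\ge1$ and $\sigma>0$ is fixed.
\end{proof}

\end{document}
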